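\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[numbers]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{font=\textnormal}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Learning from strongly mixing data: a sharp threshold for the number of hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how large a class of $N$ hypotheses can be if it is to be learned from $n$ observations of a strongly mixing process. When the mixing coefficients $\alpha(g)$ decay like $g^{-a}$, union bounds require $N$ to be polynomial in $n$, whereas independent data only require $\log N=o(n)$. We prove that there is a sharp threshold in between, at $\log N\sim\sum_{2^j\le n}\log(1/\alpha(2^j))$, and that the same formula holds for arbitrarily slow rates. Below the threshold empirical risk minimization succeeds, and above it no algorithm does better than guessing. For $a\ge1$ we also obtain the exact exponent of the minimax sample complexity, jointly in $N$ and the accuracy. It is attained by a median of means, but not by empirical risk minimization.
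\end{abstract}

\section{Introduction}
The most basic guarantee in learning theory concerns a finite class. Given $N$ classifiers and $n$ independent observations, the classifier with the fewest mistakes is nearly the best one as soon as $\log N$ is small compared with $n$. This is the content of Occam's razor \cite{blumer}. It is also the step to which covering and bracketing arguments reduce infinite classes, and it is the reason why variable selection is possible among far more features than observations.

For time series, independence is usually replaced by a mixing condition. Under $\beta$-mixing, well separated observations can be coupled with independent ones \cite{berbee}, and much of the classical theory carries over; see \citet{yu}, \citet{meir} and the book of \citet{vidyasagar}. In particular, $\log N=o(n)$ remains sufficient however slowly the coefficients decay.

The original strong mixing ($\alpha$-mixing) condition of \citet{rosenblatt} is weaker, and it provides no such coupling. The standard approach is therefore to prove a deviation inequality for one hypothesis and take a union bound. This works well when the coefficients $\alpha(g)$ decay at an exponential or stretched exponential rate, since Bernstein type inequalities are then available \cite{mpr09,mpr11,modha}; see \cite{hang} for learning rates and \cite{recent} for a recent maximal inequality. It works poorly for slower rates. If $\alpha(g)\le g^{-a}$, the Fuk--Nagaev inequality of \citet[Chapter~6]{rio} bounds the probability of a fixed deviation by a multiple of $n^{-a}$, and the recent median-of-means bound of \citet{lovas} has the same order up to logarithms. The resulting requirement is
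\begin{equation}\label{union}
N\ll n^{a}.
\end{equation}
Arguments based on moment inequalities lead to restrictions of the same polynomial type \cite{andrews,steinwart}. It is natural to ask whether \eqref{union} is a real limitation, or whether the logarithmic dependence on $N$ survives strong mixing as it survives $\beta$-mixing. As far as we know, this question has not been answered.

In this paper we show that neither is the case. The largest learnable size is given by
\begin{equation}\label{intro}
\log N\sim\sum_{j\colon 2^j\le n}\log\frac{1}{\alpha(2^j)},
\end{equation}
of which the union bound sees only the last term. For $\alpha(g)=g^{-a}$, the right-hand side is asymptotic to $a(\log n)^2/(2\log2)$. The sample size $N^{1/a}$ demanded by \eqref{union} is thus replaced by $\exp((1+o(1))\sqrt{(2\log 2/a)\log N})$, and this is optimal for every algorithm, including the constant in the exponent. The upper bound comes from a new maximal inequality, which applies Grothendieck's inequality to all hypotheses at once on every dyadic scale. The lower bound comes from a Poisson model of random intervals which has long runs but small maximal correlations.

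We proceed in the following order. Section~\ref{sec:conc} states the assumptions and the maximal inequality (Theorem~\ref{thm:max}). Section~\ref{sec:learn} gives the threshold for learning (Theorem~\ref{thm:threshold}) and the sample complexity as a function of both $N$ and the accuracy (Theorem~\ref{thm:sc}). Section~\ref{sec:ex} works out particular rates and an application to decision trees. All proofs are collected in Section~\ref{sec:proofs}.

\section{Concentration of many averages around their means}\label{sec:conc}
Let $(Z_t)_{t\in\mathbb Z}$ be a strictly stationary process with values in a measurable space. For two $\sigma$-algebras put
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\PP(A\cap B)-\PP(A)\PP(B)|,
\]
and let $\alpha(g)=\alpha(\sigma(Z_t:t\le0),\sigma(Z_t:t\ge g))$ for integers $g\ge1$. Given measurable functions $f_1,\dots,f_N$ with values in $[0,1]$, we want to control
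\[
D_n=\max_{i\le N}\Bigl|\frac1n\sum_{t=1}^nf_i(Z_t)-\E f_i(Z_0)\Bigr|.
\]
Logarithms are natural unless a base is shown. The mixing rate is described by a fixed function $h$, subject to two assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The process is strictly stationary, and $\alpha(g)\le e^{-h(g)}$ for all $g\ge1$.
\item\label{A2} The function $h\colon[1,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded. For some $A>0$, the ratio $h(x)/(\log x)^A$ is nonincreasing for large $x$.
\end{enumerate}
Assumption \ref{A2} covers polynomial rates, where $h(x)=a\log x$, as well as logarithmic and quasi-polynomial ones. Moreover, every stationary process with $\alpha(g)\to0$ satisfies both assumptions for some $h$. To see this, choose integers $1=x_0<x_1<\cdots$ such that $\alpha(x_k)\le e^{-k-1}$ and $x_{k+1}/x_k$ is nondecreasing. Then set $h(x_k)=k$ and interpolate linearly in $\log x$.

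We use the following integral version of the sum in \eqref{intro}:
\[
\Psi(x)=\frac1{\log2}\int_1^x\frac{h(y)}{y}\,dy.
\]
Clearly $\Psi(x)\ge\frac12h(\sqrt x)\log_2x$, and \ref{A2} gives $h(x)\le2^Ah(\sqrt x)$ for large $x$. From these facts and \ref{A2} we obtain, as $x\to\infty$,
\begin{equation}\label{reg}
\frac{\Psi(x)}{\log x}\to\infty,\quad h(x)=O\Bigl(\frac{\Psi(x)}{\log x}\Bigr),\quad h(x)=O((\log x)^A),\quad\frac{h(x/2)}{h(x)}\to1 .
\end{equation}
In addition, $h(x)/x$ is nonincreasing for large $x$.

Our first result is a finite-sample inequality which needs no regularity of the rate.

\begin{theorem}\label{thm:max}
Let $\eta\in(0,1/4)$ and $s>0$, and let $0\le I<J$ and $r\ge0$ be integers. Suppose that $\alpha(2^j)\le e^{-h_j}$ for $I\le j<J$, where
\[
4/\eta\le h_I\le\dots\le h_{J-1}\le\min\{\eta s,\ \eta^22^r/8\}.
\]
Put $H=h_I+\dots+h_{J-1}$. Then, for all $n\ge1$,
\begin{equation}\label{max}
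\E D_n\le\eta+(2N)^{1/s}\Bigl(e^{-(1-4\eta)H/s}+5\eta^{-1/2}e^{-\eta h_I/2}\Bigr)+\frac{(J+r)2^{J+r}}{n}.
\end{equation}
\end{theorem}

Taking $s$ to be a small multiple of $H$ yields a uniform law of large numbers.

\begin{corollary}\label{cor:ulln}
Suppose that \ref{A2} holds and that $N=N_n$ satisfies $\limsup_n\log N_n/\Psi(n)<1$. Then $\E D_n\to0$, uniformly over all choices of $f_1,\dots,f_N$ and all processes satisfying \ref{A1}.
\end{corollary}

\begin{remark}
Since $\Psi(n)/\log n\to\infty$, every stationary strongly mixing process obeys a uniform law over any $n^C$ functions with values in $[0,1]$, for every fixed $C$. No relation between $C$ and the mixing rate is needed.
\end{remark}

\begin{remark}
The following informal picture explains the sum in \eqref{intro}. Suppose that $M$ hypotheses are misleading on each of two stretches of data separated by a gap $g$. The number that are misleading on both is the inner product of two indicator vectors of Euclidean length $\sqrt M$. By Grothendieck's inequality, dependence adds only $O(\alpha(g)M)$ to its expectation, whatever the value of $N$. Each doubling of the sample therefore reduces the number of misleading hypotheses by another factor of about $\alpha(g)$.
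\end{remark}

\section{Consistency and sample complexity of learning}\label{sec:learn}
Now let $Z_t=(X_t,Y_t)$ with $Y_t\in\{0,1\}$. The risk of a classifier $f$ is $R(f)=\PP(f(X)\ne Y)$, where $(X,Y)$ is an independent copy of $Z_0$. Its excess risk over a class $\mathcal F$ is $R(f)-\inf_{f'\in\mathcal F}R(f')$. A \emph{learner} is a measurable, possibly randomized, rule which turns $Z_1,\dots,Z_n$ into a classifier $\hat f_n$. It may use knowledge of $h$, and $\hat f_n$ need not belong to $\mathcal F$. An empirical risk minimizer returns a member of $\mathcal F$ with the fewest mistakes on the sample.

\begin{theorem}\label{thm:threshold}
Suppose that \ref{A2} holds, and let $(N_n)$ be a sequence of positive integers.
\begin{enumerate}[(a)]
\item\label{below} Suppose that $\limsup_n\log N_n/\Psi(n)<1$. Then the expected excess risk of empirical risk minimization tends to zero, uniformly over classes of at most $N_n$ classifiers and processes satisfying \ref{A1}.
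\item\label{above} Suppose that $\liminf_n\log N_n/\Psi(n)>1$, and let $\mathcal F_n$ consist of the coordinate maps on $\{0,1\}^{N_n}$. For any sequence of learners there is a sequence of processes satisfying \ref{A1} such that $X_0$ is uniformly distributed, some member of $\mathcal F_n$ has risk zero, and $\E R(\hat f_n)\to1/2$.
\end{enumerate}
\end{theorem}

Thus the failure above the threshold occurs even when the labels are noiseless and the input distribution is known.

Next we allow the accuracy to vary. Let $n^*(N,\varepsilon,\delta)$ be the least $n$ with the following property: every class of at most $N$ classifiers has a learner whose excess risk is at most $\varepsilon$ with probability at least $1-\delta$, under every process satisfying \ref{A1}. We consider polynomial rates:
\begin{enumerate}[start=3,label=(A\arabic*)]
\item\label{A3} The rate is $h(x)=a\log x$ for some $a\ge1$.
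\end{enumerate}

\begin{theorem}\label{thm:sc}
Suppose that \ref{A3} holds, and fix $\delta\in(0,1/2)$. For $N\ge2$ and $\varepsilon\in(0,1/6]$ put
\[
\Lambda=\sqrt{4\Bigl(\log\frac1\varepsilon\Bigr)^2+\frac{2\log2}{a}\log N}.
\]
Then $\log n^*(N,\varepsilon,\delta)=(1+o(1))\Lambda$ as $\Lambda\to\infty$. The upper bound is attained by minimizing a median-of-means estimate of the risk.
\end{theorem}

In particular, $\varepsilon^{-2+o(1)}$ observations suffice as $\varepsilon\to0$ if and only if $\log N=o((\log(1/\varepsilon))^2)$. Medians of means have been used for mixing data in \cite{lerasle,lovas}. Here the losses are bounded, and yet the ordinary mean cannot take their place.

\begin{proposition}\label{prop:erm}
Suppose that \ref{A3} holds, and let $N=\lceil\exp(8a(\log(1/\varepsilon))^2/\log2)\rceil$, so that $n^*(N,\varepsilon,\delta)=\varepsilon^{-\sqrt{20}+o(1)}$ as $\varepsilon\to0$. Fix $b\in(2,5)$ and let $n=\lceil\varepsilon^{-b}\rceil$. There are classes of size $N$ and processes satisfying \ref{A1} for which, with probability tending to one, every empirical risk minimizer has excess risk $2\varepsilon$.
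\end{proposition}

\begin{remark}
Theorem~\ref{thm:sc} determines $n^*$ on the logarithmic scale and at a fixed confidence level. For $a<1$ we determine the threshold in $N$, by Theorem~\ref{thm:threshold}, but not the joint dependence on $\varepsilon$. Stretched exponential rates $h(x)=x^\gamma$ fall outside \ref{A2}. For them $\Psi$ and $h$ have the same order, so summing over scales does not change the order of $\log N$ allowed by the union bound.
\end{remark}

\section{Some examples}\label{sec:ex}
Table~\ref{tab} evaluates the threshold for three families of rates. The union bound based on the Fuk--Nagaev inequality requires $Ne^{-h(n)}$ to be small, so its column solves $h(n)=\log N$. The last column solves $\Psi(n)=\log N$. For logarithmic mixing, a sample size exponential in $N^{1/a}$ is reduced to $N^{o(1)}$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{cccc}
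\toprule
$e^{-h(g)}$ & $\Psi(n)$ & $\log n$, union bound & $\log n$, optimal\\
\midrule
$(\log(eg))^{-a}$ & $\dfrac{a\log n\log\log n}{\log2}$ & $N^{1/a}$ & $\dfrac{\log2\,\log N}{a\log\log N}$\\
$g^{-a}$ & $\dfrac{a(\log n)^2}{2\log2}$ & $\dfrac{\log N}{a}$ & $\sqrt{\dfrac{2\log2\,\log N}{a}}$\\
$e^{-(\log g)^b}$ & $\dfrac{(\log n)^{b+1}}{(b+1)\log2}$ & $(\log N)^{1/b}$ & $((b+1)\log2\,\log N)^{1/(b+1)}$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the threshold and of the logarithm of the sample size at fixed accuracy, for $a,b>0$.}\label{tab}
\end{table}

The results also apply to infinite classes which can be bracketed by finite ones. Consider classification trees on $\mathbb R^d$ with splits of the form $x_i\le\tau$. Their leaves can be enclosed between members of a fixed finite family of rectangles. This device is used by \citet{wager} and, for mixing data, by \citet{davis}.

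\begin{corollary}\label{cor:trees}
Suppose that \ref{A2} holds. Fix $k\ge1$ and consider trees of depth at most $k$ on $\mathbb R^{d_n}$. If $\limsup_nk\log d_n/\Psi(n)<1$, the expected excess risk of empirical risk minimization tends to zero uniformly over processes satisfying \ref{A1}. If $\liminf_n\log d_n/\Psi(n)>1$, no learner has this property.
\end{corollary}

For decision stumps, $k=1$, this identifies the admissible number of features with the exact constant in the exponent.

\section{Proofs}\label{sec:proofs}
We begin with two known consequences of strong mixing, and include their short proofs in order to fix the constants. The first is the covariance inequality for Hilbert space valued variables; see \citet{dehling} and \citet{dehlingphilipp}.

\begin{lemma}\label{lem:groth}
Let $U,U'$ be random vectors in the Euclidean unit ball of $\mathbb R^d$ with $\alpha(\sigma(U),\sigma(U'))\le\alpha$. Then $\E\langle U,U'\rangle\le\langle\E U,\E U'\rangle+8\alpha$.
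\end{lemma}
\begin{proof}
By uniform approximation we may assume that $U$ and $U'$ take finitely many values $u_k$ and $u'_l$. Put $c_{kl}=\PP(U=u_k,U'=u_l')-\PP(U=u_k)\PP(U'=u'_l)$. Grothendieck's inequality, whose real constant is less than $2$ \cite{pisier}, states that
\[
\sum_{k,l}c_{kl}\langle u_k,u'_l\rangle\le2\max_{\sigma_k,\tau_l\in\{-1,1\}}\sum_{k,l}c_{kl}\sigma_k\tau_l .
\]
The sum on the right is the covariance of two $\pm1$-valued functions of $U$ and $U'$, so it is at most $4\alpha$.
\end{proof}

The second is a simple case of the coupling argument in \cite[Chapters~5 and~6]{rio}.

\begin{lemma}\label{lem:rio}
Let $V_1,\dots,V_m$ be centered variables in $[-1,1]$ such that $\alpha(\sigma(V_1,\dots,V_{k-1}),\sigma(V_k))\le\alpha$ for all $k$. Then, for $\eta>0$,
\[
\PP\Bigl(\frac1m\sum_{k=1}^mV_k>\eta\Bigr)\le e^{-m\eta^2/8}+\frac{8\alpha}\eta .
\]
\end{lemma}
\begin{proof}
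Let $F_k$ be the distribution function of $V_k$, and $G_k$ its conditional distribution function given $V_1,\dots,V_{k-1}$. With auxiliary independent uniform variables $T_k$, put $U_k=G_k(V_k-)+T_k(G_k(V_k)-G_k(V_k-))$. Then $U_k$ is uniform and independent of $(V_l,T_l)_{l<k}$, and $V_k=G_k^{-1}(U_k)$ almost surely. Hence the variables $V_k^*=F_k^{-1}(U_k)$ are independent and centered, and
\[
\E|V_k-V_k^*|=\int_{-1}^1\E|G_k(x)-F_k(x)|\,dx\le4\alpha .
\]
Apply Hoeffding's inequality to the average of the $V_k^*$ and Markov's inequality to the average of the $|V_k-V_k^*|$, both at level $\eta/2$.
\end{proof}

The main step is to show that averaging two weakly dependent sparse vectors contracts the $\ell_s$ norm. We pass from $\ell_s$ to $\ell_2$ by the Mazur map $x\mapsto x^{s/2}$, in the spirit of the extrapolation argument of \citet{matousek} for expanders. To obtain the constant in \eqref{intro}, this passage must be asymptotically lossless.

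\begin{lemma}\label{lem:contract}
Let $V,V'$ be identically distributed random vectors in $[0,1]^d$. Suppose that $\alpha(\sigma(V),\sigma(V'))\le\alpha$ and that $\PP(V_i>0)\le p$ for every $i$. Let $\eta\in(0,1/4)$ and $2/\eta\le b\le\eta s$, and put $w=2(1-3\eta)b/s\in(0,1)$. Then
\[
\E\Bigl\|\frac{V+V'}2\Bigr\|_s^2\le(1-w)\,\E\|V\|_s^2+w\,d^{2/s}e^b(p+8\alpha).
\]
\end{lemma}
\begin{proof}
Write $V=Sx$ and $V'=S'x'$, where $S=\|V\|_s$ and $S'=\|V'\|_s$. We take $x=0$ if $V=0$, and likewise for $x'$. The vectors $U=(x_i^{s/2})_i$ and $U'=((x_i')^{s/2})_i$ have the same law and lie in the Euclidean unit ball. By Cauchy--Schwarz, $(\E U_i)^2\le p\,\E U_i^2$, so $\langle\E U,\E U'\rangle\le p$. Lemma~\ref{lem:groth} and Markov's inequality show that the event $\mathcal E=\{\langle U,U'\rangle\le e^{-b}\}$ satisfies
\begin{equation}\label{bad}
\PP(\mathcal E^c)\le e^b(p+8\alpha).
\end{equation}

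Suppose that $\mathcal E$ occurs. Put $y=(x+x')/2$, $z=b/s$ and $\tau=\tanh z$. If $|x_i-x_i'|\ge2\tau y_i$, then $\max\{x_i,x_i'\}\ge(1+\tau)y_i$. Otherwise $x_ix_i'\ge(1-\tau^2)y_i^2$. In both cases
\[
y_i^s\le(1+\tau)^{-s}\bigl(x_i^s+(x_i')^s\bigr)+(1-\tau^2)^{-s/2}U_iU_i' .
\]
Since $e^{-b}=((1-\tau)/(1+\tau))^{s/2}$, summing over $i$ gives $\|y\|_s^s\le3(1+\tau)^{-s}$. We have $(1+\tau)^{-1}=(1+e^{-2z})/2\le1-z+z^2\le 1$ and $3^{1/s}\le1+2/s$. The assumptions on $b$ give $z^2\le\eta z$ and $2/s\le\eta z$. Therefore
\[
\|y\|_s\le1-\Delta,\qquad\text{where }\Delta=(1-2\eta)z\le\eta .
\]
By symmetry assume $S\ge S'$. Then $(V+V')/2=S'y+(S-S')x/2$ has norm at most $S/2+(1/2-\Delta)S'$. By Cauchy--Schwarz,
\[
\Bigl\|\frac{V+V'}2\Bigr\|_s^2\le\bigl(1-2\Delta(1-\Delta)\bigr)\frac{S^2+S'^2}2\le(1-w)\frac{S^2+S'^2}2 .
\]

On $\mathcal E^c$, convexity bounds the left-hand side by $(S^2+S'^2)/2$. This exceeds the right-hand side by at most $wd^{2/s}$. Taking expectations and using \eqref{bad} proves the claim.
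\end{proof}

We now iterate over dyadic scales. Dyadic recursions are classical in moment inequalities for $\rho$-mixing sequences \cite{shao}, and Cantor-like index sets were used for strongly mixing sequences in \cite{mpr09}.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $d=2N$, and let $\xi_t\in[-1,1]^d$ list the variables $\pm(f_i(Z_t)-\E f_i(Z_0))$. Then $D_n$ is the largest coordinate of $n^{-1}\sum_{t=1}^n\xi_t$. Define sets of integers by
\[
K_0=\{0\},\qquad K_{k+1}=K_k\cup(K_k+\max K_k+2^k).
\]
By induction, $|K_k|=2^k$ and $\max K_k=k2^{k-1}$. Put $M^{(k)}=2^{-k}\sum_{t\in K_k}\xi_t$, and define $V^{(k)}=(M^{(k)}-\eta)_+\in[0,1]^d$ coordinatewise.

Fix $I\le j<J$ and let $k=j+r$. The set $K_k$ consists of $2^r$ successive translates of $K_j$, each starting at least $2^j$ after the end of the previous one. Lemma~\ref{lem:rio}, applied to the averages over these translates, gives for every $i$
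\[
\PP(V_i^{(k)}>0)\le e^{-2^r\eta^2/8}+8e^{-h_j}/\eta\le9e^{-h_j}/\eta .
\]
Let $V'$ be the analogue of $V^{(k)}$ formed from the second half of $K_{k+1}$. It has the same law as $V^{(k)}$, and the mixing coefficient between the two is at most $\alpha(2^k)\le e^{-h_j}$. Convexity of the positive part gives $V^{(k+1)}\le(V^{(k)}+V')/2$ coordinatewise. Lemma~\ref{lem:contract} with $b=(1-\eta)h_j$ now yields
\[
\E\|V^{(k+1)}\|_s^2\le(1-w_j)\,\E\|V^{(k)}\|_s^2+w_j\,d^{2/s}\,\frac{17}\eta e^{-\eta h_I},
\]
where $2(1-4\eta)h_j/s\le w_j<1$. Starting from $\|V^{(I+r)}\|_s^2\le d^{2/s}$ and iterating, we get
\begin{equation}\label{iter}
\E\|V^{(J+r)}\|_s^2\le d^{2/s}\Bigl(e^{-2(1-4\eta)H/s}+\frac{17}\eta e^{-\eta h_I}\Bigr).
\end{equation}

It remains to return to the full sample. For $v\ge0$, the sums $\sum_{t=1}^n\xi_t$ and $\sum_{t=1}^n\xi_{t+v}$ differ by at most $2v$ in each coordinate. Averaging over $v\in K_{J+r}$ shows that $n^{-1}\sum_{t=1}^n\xi_t$ is within $2\max K_{J+r}/n$ of an average of $n$ time shifts of $M^{(J+r)}$. By stationarity,
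\[
\E D_n\le\E\max_iM_i^{(J+r)}+\frac{(J+r)2^{J+r}}n .
\]
Since $\max_iM^{(J+r)}_i\le\eta+\|V^{(J+r)}\|_s$, the result follows from \eqref{iter} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ulln}]
Choose $\zeta\in(0,1)$ such that $\log(2N_n)\le(1-\zeta)\Psi(n)$ for large $n$. Fix $\eta\in(0,\zeta/10]$ and $C>0$, and set
\[
I=r=\lceil\sqrt{\log n}\,\rceil,\quad J=\lfloor\log_2n\rfloor-2r,\quad h_j=h(2^j),\quad s=\Psi(n)/C .
\]
We have $h_I\to\infty$, and by \eqref{reg} the conditions of Theorem~\ref{thm:max} hold for large $n$. Monotonicity of $h$ and \eqref{reg} give
\[
H\ge\Psi(2^{J-1})-\Psi(2^{I-1})\ge\Psi(n)-(3r+2)h(n)=(1-o(1))\Psi(n).
\]
Also $(2N_n)^{1/s}\le e^{C(1-\zeta)}$, and the last term of \eqref{max} is at most $2^{-r}\log_2n\to0$. Hence the upper limit of the right-hand side of \eqref{max} is at most $\eta+e^{-C\zeta/2}$. That side depends neither on the process nor on the functions. Let $\eta\to0$ and $C\to\infty$.
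\end{proof}

For the lower bounds we need many independent processes which are \emph{jointly} mixing at the prescribed rate. We therefore work with the maximal correlation $\rho(\mathcal A,\mathcal B)$, the supremum of the correlations between square integrable $\mathcal A$-measurable and $\mathcal B$-measurable variables. It satisfies $\alpha(\mathcal A,\mathcal B)\le\rho(\mathcal A,\mathcal B)$. If the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$ are independent, the Cs\'aki--Fischer theorem states that
\begin{equation}\label{tensor}
\rho\Bigl(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Bigr)=\sup_i\rho(\mathcal A_i,\mathcal B_i).
\end{equation}
Both facts can be found in \cite{bradley}. The next lemma is a standard consequence of the Fock space representation of a Poisson process \cite[Chapter~18]{last}.

\begin{lemma}\label{lem:poisson}
Let $\Pi$ be a Poisson process with intensity $\nu$ on a countable set. Let $(A_i)$ and $(B_j)$ each be a family of disjoint sets of finite positive measure, and put $K_{ij}=\nu(A_i\cap B_j)/\sqrt{\nu(A_i)\nu(B_j)}$. Then the maximal correlation between $(\Pi(A_i))_i$ and $(\Pi(B_j))_j$ is at most the $\ell_2$ operator norm $\|K\|$.
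\end{lemma}
\begin{proof}
We may assume $\|K\|\le1$. For a finitely supported real sequence $x$ put
\[
e(x)=\prod_i\Bigl(1+\frac{x_i}{\sqrt{\nu(A_i)}}\Bigr)^{\Pi(A_i)}e^{-x_i\sqrt{\nu(A_i)}},
\]
and define $e'(y)$ in the same way from $(B_j)$. By uniqueness of generating functions, these variables span dense subspaces of the two $L^2$ spaces. The Poisson generating function shows that they have mean one, and that
\[
\E e(x)e(y)=\E e'(x)e'(y)=e^{\langle x,y\rangle},\qquad\E e(x)e'(y)=e^{\langle x,Ky\rangle}.
\]
For finite sums $\varphi=\sum_kc_ke(x^k)$ and $\varphi'=\sum_lc'_le'(y^l)$, put $T_m=\sum_kc_k(x^k)^{\otimes m}$ and $T'_m=\sum_lc_l'(y^l)^{\otimes m}$. Expanding the exponentials gives
\[
\Var\varphi=\sum_{m\ge1}\frac{\|T_m\|^2}{m!},\qquad\Cov(\varphi,\varphi')=\sum_{m\ge1}\frac{\langle T_m,K^{\otimes m}T_m'\rangle}{m!},
\]
and similarly for $\Var\varphi'$. Since $\|K^{\otimes m}\|\le\|K\|$, Cauchy--Schwarz finishes the proof.
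\end{proof}

We now construct the sequence of errors $E_t$ of a useless classifier. A hidden process $W_t$ marks the times at which it imitates a good one.

\begin{lemma}\label{lem:process}
Suppose that \ref{A2} holds, and let $\eta\in(0,1]$. There is an integer $\ell_0$ such that the following is true for all integers $\ell\ge\ell_0$, all $\kappa\in(0,1]$ and all
\begin{equation}\label{mcond}
0<m\le\tfrac1{16}\exp(-4\kappa^2\ell-h(2\ell)).
\end{equation}
There are a number $q\in[1/2,1/2+\kappa m]$ and a strictly stationary process $(W_t,E_t)_{t\in\mathbb Z}$ in $\{0,1\}^2$ with these properties:
\begin{enumerate}[(i)]
\item\label{p1} Given $(W_t)$, the $E_t$ are independent Bernoulli variables with means $q(1-\kappa W_t)$. Unconditionally, $\PP(E_t=1)=1/2$.
\item\label{p2} The probability $\pi_n=\PP(W_1=\dots=W_n=1)$ satisfies
\[
\log(1/\pi_n)\le(1+\eta)(\Psi(n)-\Psi(\ell))_++3h(\ell)+\log(4\ell/m),\qquad n\ge1.
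\]
\item\label{p3} For all $g\ge1$, we have $\rho(\sigma(E_t:t\le0),\sigma(E_t:t\ge g))\le e^{-h(g)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda(x)=(1+\eta)h(x)/(x\log2)$, so that $\lambda(x)\le3h(x)/x$. By \ref{A2} and \eqref{reg}, we can choose $\ell_0\ge2$ such that on $[\ell_0,\infty)$ the function $\lambda$ is nonincreasing, $\lambda(x)\ge2/x$, and
\begin{equation}\label{l0}
3h(x)e^{-(1+\eta)h(x/2)}\le\tfrac18e^{-h(x)}.
\end{equation}
Define a concave increasing function $\Phi$ and, for integers $L\ge1$, positive numbers $\bar p_L$ and $p_L$ by
\[
\Phi(x)=\int_0^x\lambda(\max\{y,\ell\})\,dy,\qquad\bar p_L=\frac m{2\ell}e^{-\Phi(L)},\qquad p_L=\bar p_L-\bar p_{L+1}.
\]
Let $\Pi$ be a Poisson process on the finite intervals of $\mathbb Z$, in which each interval with $L$ points has intensity $p_L$. Let $W_t$ indicate that $t$ is covered by an interval of $\Pi$. The intervals containing a given point have total intensity
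\begin{equation}\label{mass}
\sum_{L\ge1}Lp_L=\sum_{L\ge1}\bar p_L\le\frac m{2\ell}\Bigl(\ell+\sum_{L>\ell}\frac{\ell^2}{L^2}\Bigr)\le m .
\end{equation}
Hence $q=1/(2-2\kappa\PP(W_0=1))$ lies in the stated range. Generating $(E_t)$ with the prescribed conditional law given $\Pi$ establishes \ref{p1}.

\medskip
\noindent\emph{Proof of \ref{p2}}: The intervals that start at $1$ and have at least $n$ points have total intensity $\bar p_n\le1$. Thus $\pi_n\ge1-e^{-\bar p_n}\ge\bar p_n/2$. It remains to note that $\Phi(n)\le\Phi(\ell)+(1+\eta)(\Psi(n)-\Psi(\ell))_+$ and $\Phi(\ell)=\ell\lambda(\ell)\le3h(\ell)$.

\medskip
\noindent\emph{Proof of \ref{p3}}: Let $\varphi$ and $\varphi'$ be bounded measurable functions of $(E_t)_{t\le0}$ and $(E_t)_{t\ge g}$, respectively, each with mean zero and variance one. For a configuration $\omega$ of intervals, let $F(\omega)$ and $G(\omega)$ be the expectations of $\varphi$ and $\varphi^2$ under the product Bernoulli law associated with $\omega$. Define $F'$ and $G'$ from $\varphi'$ in the same way. By conditional independence, $\E\varphi\varphi'=\E F(\Pi)F'(\Pi)$.

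Call an interval a \emph{short bridge} if it contains both $0$ and $g$ and has at most $2\ell$ points. Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_1$ consists of the short bridges, and let $\Pi_1'$ be a copy of $\Pi_1$ independent of $\Pi$. We first show that
\begin{equation}\label{split}
|\E F(\Pi_0+\Pi_1)F'(\Pi_0+\Pi_1')|\le\tfrac12e^{-h(g)}.
\end{equation}
Both factors have mean zero and variance at most one. The first depends only on how many intervals of $\Pi_0+\Pi_1$ have each possible nonempty intersection with $(-\infty,0]$. The second depends only on the corresponding counts for $\Pi_0+\Pi_1'$ and $[g,\infty)$. We apply Lemma~\ref{lem:poisson} to these two families of counts, viewing $(\Pi_0,\Pi_1,\Pi_1')$ as one Poisson process on a set in which every short bridge is duplicated.

The only nonzero entries of $K$ pair an intersection $[1-i,0]$ with an intersection $[g,g+j-1]$, where $i,j\ge1$. These have intensities $\bar p_i$ and $\bar p_j$. The unique interval producing both has $L=i+j+g-1$ points, and it is counted on both sides only if $L>2\ell$. In that case, concavity gives $p_L\le\lambda(L)\bar p_L$ and $(\Phi(i)+\Phi(j))/2\le\Phi(L/2)$, while $\Phi(L)-\Phi(L/2)\ge(1+\eta)h(L/2)$. Using \eqref{l0} and $L\ge\max\{g,i+j\}$, we obtain
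\[
K_{ij}=\frac{p_L}{\sqrt{\bar p_i\bar p_j}}\le\frac{3h(L)}Le^{-(1+\eta)h(L/2)}\le\frac{e^{-h(g)}}{8(i+j)} .
\]
By Hilbert's inequality, the matrix $(1/(i+j))_{i,j\ge1}$ has norm at most $\pi<4$. This proves \eqref{split}.

If $g\ge2\ell$ there are no short bridges, and \ref{p3} follows. Suppose that $g<2\ell$. Adding short bridges to a configuration changes $W_t$ at no more than $2\ell$ times $t\le0$, and only from $0$ to $1$. The likelihood ratio of the Bernoulli law with mean $q(1-\kappa)$ to that with mean $q$ has second moment $1+\kappa^2q/(1-q)\le e^{2\kappa^2}$ under the latter. By Cauchy--Schwarz, any configuration $\omega_1$ of short bridges therefore satisfies
\[
|F(\Pi_0+\omega_1)|\le e^{2\kappa^2\ell}\sqrt{G(\Pi_0)},
\]
and the same holds for $F'$ and $G'$. By \eqref{mass},
\[
\E G(\Pi_0)\le\frac{\E G(\Pi)}{\PP(\Pi_1\text{ is empty})}\le2,
\]
and likewise $\E G'(\Pi_0)\le2$. Replacing $\Pi_1'$ by $\Pi_1$ in \eqref{split} has no effect unless one of them is nonempty. That event is independent of $\Pi_0$ and has probability at most $2m$. The replacement thus changes the expectation by at most
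\[
2m\cdot2e^{4\kappa^2\ell}\,\E\sqrt{G(\Pi_0)G'(\Pi_0)}\le8me^{4\kappa^2\ell}\le\tfrac12e^{-h(2\ell)}\le\tfrac12e^{-h(g)}.
\]
Together with \eqref{split}, this gives $|\E\varphi\varphi'|\le e^{-h(g)}$. Bounded functions are dense in $L^2$, so \ref{p3} follows.
\end{proof}

The next lemma hides one good classifier among $N-1$ useless ones.

\begin{lemma}\label{lem:hide}
In the setting of Lemma~\ref{lem:process}, put $\gamma=1/2-q(1-\kappa)$, so that $\gamma\ge7\kappa/16$. For all $N$ and $n$ and every learner on $\{0,1\}^N$, there is a process satisfying \ref{A1} such that $X_0$ is uniform, some coordinate map has risk $1/2-\gamma$, and
\[
\E\bigl(R(\hat f_n)-\tfrac12\bigr)^2\le\frac{\gamma^2}{N\pi_n}.
\]
\end{lemma}
\begin{proof}
For $\theta\in\{1,\dots,N\}$, take the following independent processes. The labels $Y_t$ are i.i.d.\ fair bits. The errors $E_{t,\theta}$ are i.i.d.\ Bernoulli variables with mean $q(1-\kappa)$. For $i\ne\theta$, the process $(W_{t,i},E_{t,i})_t$ is a copy of the one in Lemma~\ref{lem:process}. Set $X_{t,i}=Y_t+E_{t,i}$ modulo $2$. By \eqref{tensor} and Lemma~\ref{lem:process}\ref{p3}, the process $(X_t,Y_t)$ satisfies \ref{A1}.

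Since the $E_{0,i}$ with $i\neq\theta$ are independent fair bits, $X_0$ is uniform and independent of $E_{0,\theta}$. Every classifier $f$ therefore has risk
\[
R(f)=\tfrac12-\gamma c_\theta(f),\qquad\text{where }c_i(f)=2^{-N}\sum_{x\in\{0,1\}^N}(-1)^{f(x)+x_i}.
\]
In particular, the $\theta$-th coordinate has risk $1/2-\gamma$. Bessel's inequality gives $\sum_ic_i(f)^2\le1$.

Now draw $\theta$ uniformly at random. Let $\mathcal C$ consist of $\theta$ and all $i\ne\theta$ with $W_{1,i}=\dots=W_{n,i}=1$. For a set $C$ and $i\in C$,
\[
\PP(\theta=i,\mathcal C=C)=N^{-1}\pi_n^{|C|-1}(1-\pi_n)^{N-|C|}.
\]
Given this event, the labels and the $N$ error sequences on $\{1,\dots,n\}$ are independent. Those indexed by $C$ are i.i.d.\ Bernoulli sequences with mean $q(1-\kappa)$, and the others have a common law which does not depend on $i$. Thus, given $\mathcal C$, the index $\theta$ is uniform on $\mathcal C$ and independent of the sample. Since $|\mathcal C|-1$ is binomial with parameters $N-1$ and $\pi_n$,
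\[
\E c_\theta(\hat f_n)^2\le\E\frac1{|\mathcal C|}=\frac{1-(1-\pi_n)^N}{N\pi_n}\le\frac1{N\pi_n}.
\]
The same bound must hold for some fixed value of $\theta$.
\end{proof}

We can now prove the results of Sections~\ref{sec:learn} and~\ref{sec:ex}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Form $D_n$ from the loss functions $(x,y)\mapsto\mathbf 1\{f(x)\ne y\}$ of the class. An empirical risk minimizer has excess risk at most $2D_n$, so \ref{below} follows from Corollary~\ref{cor:ulln}.

For \ref{above}, choose $\eta\in(0,1]$ such that $\log N_n\ge(1+2\eta)\Psi(n)$ for large $n$. Use Lemma~\ref{lem:process} with $\kappa=1$, $\ell=\ell_0$ and equality in \eqref{mcond}. Then $\gamma=1/2$ and $\log(N_n\pi_n)\ge\eta\Psi(n)-O(1)\to\infty$. Lemma~\ref{lem:hide} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Write $u=\log(1/\varepsilon)$ and $c=a/(2\log2)$. Then
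\[
\Psi(x)=c(\log x)^2,\qquad\log N=c(\Lambda^2-4u^2),\qquad2u\le\Lambda .
\]
Fix $\zeta\in(0,1)$. We show that $e^{(1-\zeta)\Lambda}\le n^*\le e^{(1+\zeta)\Lambda}$ for large $\Lambda$. All error terms below are uniform in $N$ and $\varepsilon$.

\medskip
\noindent\emph{Upper bound}: Let $\ell=\lceil\Lambda^2\varepsilon^{-2}\rceil$ and $B=\lfloor e^{(1+\zeta)\Lambda}/(2\ell)\rfloor$, so that $\log\ell=2u+O(\log\Lambda)$. Consider the blocks
\[
\tilde Z_k=(Z_t:2(k-1)\ell<t\le(2k-1)\ell).
\]
They form a stationary process whose mixing coefficient at lag $g$ is at most $(g\ell)^{-a}$. The learner computes the empirical risk of each classifier on each of $\tilde Z_1,\dots,\tilde Z_B$, and returns a classifier with the smallest median.

Let $f_i(\tilde Z_k)$ indicate that the empirical risk of the $i$-th classifier on block $k$ differs from its risk by more than $\varepsilon/2$. Losses at lag $g$ have covariance at most $\alpha(g)\le1/g$. By Chebyshev's inequality, for large $\Lambda$,
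\begin{equation}\label{cheb}
\E f_i(\tilde Z_k)\le\frac{4(3+2\log\ell)}{\ell\varepsilon^2}\le\frac14 .
\end{equation}

Let $\tilde D_B$ be the maximal deviation of these indicators over the $B$ blocks. Fix $\eta\in(0,\zeta/20]$ and $C>0$ such that $\eta+e^{-C\zeta}<\delta/4$. We apply Theorem~\ref{thm:max} with
\[
I=0,\quad r=\lceil\sqrt\Lambda\,\rceil,\quad J=\lfloor\log_2B\rfloor-2r,\quad h_j=a\log(2^j\ell),\quad s=c\Lambda^2/C .
\]
Its conditions hold for large $\Lambda$, because $\log B\ge\zeta\Lambda-O(\log\Lambda)$, $h_0\to\infty$ and $h_{J-1}=O(\Lambda)$. Summing the arithmetic progression gives
\begin{align*}
H&=c\bigl((\log(2^J\ell))^2-(\log\ell)^2\bigr)+O(\Lambda)\\
&=c\bigl((1+\zeta)^2\Lambda^2-4u^2\bigr)+o(\Lambda^2).
\end{align*}
For large $\Lambda$ we therefore have $\log N+2\zeta c\Lambda^2\le H\le4c\Lambda^2$, and hence $(1-4\eta)H-\log(2N)\ge\zeta c\Lambda^2$. The factor $(2N)^{1/s}$ stays bounded, and the last term of \eqref{max} is $O(\Lambda2^{-r})$. Consequently, for large $\Lambda$,
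\[
\E\tilde D_B\le\eta+e^{-C\zeta}+o(1)\le\delta/4 .
\]
By Markov's inequality, $\tilde D_B<1/4$ with probability at least $1-\delta$. On this event, \eqref{cheb} shows that every classifier is estimated to within $\varepsilon/2$ on more than half of the blocks. Every median then has this accuracy, so the excess risk is at most $\varepsilon$.

\medskip
\noindent\emph{Lower bound}: Suppose first that $\log N\le\zeta c\Lambda^2$, so that $2u\ge\sqrt{1-\zeta}\,\Lambda$. Take a one-point input space, the two constant classifiers, and i.i.d.\ labels with mean $1/2\pm\varepsilon$. A successful learner identifies the sign with probability at least $1-\delta$. The divergence per observation is $O(\varepsilon^2)$, so Pinsker's inequality gives $\log n^*\ge2u-O(1)$. This exceeds $(1-\zeta)\Lambda$ for large $\Lambda$.

Suppose instead that $\log N>\zeta c\Lambda^2$, and let $n\le e^{(1-\zeta)\Lambda}$. Use Lemma~\ref{lem:process} with $\eta=\zeta$, $\kappa=6\varepsilon$, $\ell=\max\{\ell_0,\lceil\varepsilon^{-2}\rceil\}$ and equality in \eqref{mcond}. Then $\kappa^2\ell=O(1)$ and $2u\le\log\ell=O(\Lambda)$. Moreover,
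\[
(\Psi(n)-\Psi(\ell))_+\le c\bigl((1-\zeta)^2\Lambda^2-4u^2\bigr)_+\le(1-\zeta)^2\log N .
\]
Since $(1+\zeta)(1-\zeta)^2\le1-\zeta$, it follows that $\log(N\pi_n)\ge\zeta\log N-O(\Lambda)\to\infty$. By Lemma~\ref{lem:hide} and Markov's inequality, every learner for the coordinate maps has excess risk at least $\gamma/2\ge21\varepsilon/16$ with probability at least $1-4/(N\pi_n)$, under some process satisfying \ref{A1}. This probability exceeds $\delta$ for large $\Lambda$, so $n$ observations do not suffice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
With $u$ and $c$ as above, $\log N=16cu^2+o(1)$, and the value of $n^*$ follows from Theorem~\ref{thm:sc}. Choose $\eta\in(0,1]$ with $(1+\eta)(b-1)^2<16$. For small $\varepsilon$ we may use Lemma~\ref{lem:process} with $\kappa=1$, $\ell=\ell_0$ and $m=\varepsilon$. Take the process from the proof of Lemma~\ref{lem:hide} with $\theta=1$, but give the i.i.d.\ errors $E_{t,1}$ mean $1/2-2\varepsilon$. Assumption \ref{A1} still holds, and all coordinate maps except the first have excess risk $2\varepsilon$.

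Let $L=\lceil16\varepsilon n\rceil$. Then $\log(1/\pi_L)\le(1+\eta)c(b-1)^2u^2+O(u)$, so $N\pi_L\to\infty$. With probability tending to one, some $i\ne1$ has $W_{1,i}=\dots=W_{L,i}=1$. Condition on all the hidden processes and take the least such $i$. Its errors are conditionally independent, and their average has mean at most
\[
(1-L/n)q\le(1-16\varepsilon)(1/2+\varepsilon)\le1/2-7\varepsilon .
\]
Since $n\varepsilon^2\to\infty$, Chebyshev's inequality shows that, with probability tending to one, coordinate $i$ has empirical risk at most $1/2-6\varepsilon$, while the first coordinate has empirical risk at least $1/2-3\varepsilon$. The first coordinate is then not an empirical risk minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
Fix an integer $M\ge2$. For each coordinate, let $t_j$ be its $j/M$-quantile, $1\le j<M$. Consider the sets $\emptyset$, $\mathbb R$, $(-\infty,t_j)$ and $(-\infty,t_j]$, together with their complements. There are at most $4M$ of them, and each half-line produced by a split lies between two of them whose probabilities differ by at most $1/M$.

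The event that a tree errs is a disjoint union of at most $2^k$ events $\{X\in A,\,Y=y\}$, where $A$ is a leaf. Each of these lies between two members of a fixed family of at most $2(4Md_n)^k$ events, whose probabilities differ by at most $k/M$. Form $D_n$ from the indicators of this family. The empirical risk of every tree is then within $2^k(D_n+k/M)$ of its risk, and $\E D_n\to0$ by Corollary~\ref{cor:ulln}. Letting $M\to\infty$ proves the first claim. The second follows from Theorem~\ref{thm:threshold}\ref{above}, since coordinate maps on $\{0,1\}^{d_n}$ are trees of depth one.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Andrews and Pollard(1994)]{andrews} Andrews, D.~W.~K. and D.~Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{Int. Stat. Rev.} 62, 119--132.

\bibitem[Berbee(1979)]{berbee} Berbee, H.~C.~P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112.

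\bibitem[Blumer et~al.(1987)]{blumer} Blumer, A., A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth (1987). Occam's razor. \emph{Inform. Process. Lett.} 24, 377--380.

\bibitem[Bradley(2005)]{bradley} Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

\bibitem[Davis and Nielsen(2020)]{davis} Davis, R.~A. and M.~S. Nielsen (2020). Modeling of time series using random forests: theoretical developments. \emph{Electron. J. Stat.} 14, 3644--3671.

\bibitem[Dehling(1983)]{dehling} Dehling, H. (1983). Limit theorems for sums of weakly dependent Banach space valued random variables. \emph{Z. Wahrsch. Verw. Gebiete} 63, 393--432.

\bibitem[Dehling and Philipp(1982)]{dehlingphilipp} Dehling, H. and W.~Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

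\bibitem[Hang and Steinwart(2014)]{hang} Hang, H. and I.~Steinwart (2014). Fast learning from $\alpha$-mixing observations. \emph{J. Multivariate Anal.} 127, 184--199.

\bibitem[Last and Penrose(2017)]{last} Last, G. and M.~Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lerasle and Oliveira(2011)]{lerasle} Lerasle, M. and R.~I. Oliveira (2011). Robust empirical mean estimators. arXiv:1112.3914.

\bibitem[Lovas and Tukora(2026)]{lovas} Lovas, A. and M.~Tukora (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

\bibitem[Matou\v{s}ek(1997)]{matousek} Matou\v{s}ek, J. (1997). On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.} 102, 189--197.

\bibitem[Meir(2000)]{meir} Meir, R. (2000). Nonparametric time series prediction through adaptive model selection. \emph{Mach. Learn.} 39, 5--34.

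\bibitem[Merlev\`ede et~al.(2009)]{mpr09} Merlev\`ede, F., M.~Peligrad, and E.~Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections 5, 273--292.

\bibitem[Merlev\`ede et~al.(2011)]{mpr11} Merlev\`ede, F., M.~Peligrad, and E.~Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474.

\bibitem[Modha and Masry(1996)]{modha} Modha, D.~S. and E.~Masry (1996). Minimum complexity regression estimation with weakly dependent observations. \emph{IEEE Trans. Inform. Theory} 42, 2133--2145.

\bibitem[Pisier(2012)]{pisier} Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 237--323.

\bibitem[Rio(2017)]{rio} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

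\bibitem[Rosenblatt(1956)]{rosenblatt} Rosenblatt, M. (1956). A central limit theorem and a strong mixing condition. \emph{Proc. Natl. Acad. Sci. USA} 42, 43--47.

\bibitem[Shao(1995)]{shao} Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} 23, 948--965.

\bibitem[Steinwart et~al.(2009)]{steinwart} Steinwart, I., D.~Hush, and C.~Scovel (2009). Learning from dependent observations. \emph{J. Multivariate Anal.} 100, 175--194.

\bibitem[Preprint(2026)]{recent} \emph{The empirical process of strongly mixing data} (2026). Preprint, arXiv:2612.26461.

\bibitem[Vidyasagar(2003)]{vidyasagar} Vidyasagar, M. (2003). \emph{Learning and Generalisation: With Applications to Neural Networks} (2nd ed.). Springer.

\bibitem[Wager and Walther(2015)]{wager} Wager, S. and G.~Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

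\bibitem[Yu(1994)]{yu} Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\end{thebibliography}

\end{document}
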